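# HRS: Harmonic Rank Sampling for Plackett–Luce Preference Learning with an Order-Optimal Number of Response Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Listwise preference losses evaluate all $n$ ranked responses to a prompt. Hard Preference Sampling (Zou et al., 2025) keeps only the winner and one sampled negative. How many responses are needed to retain the accuracy of the listwise loss? We answer this up to constant factors for well-specified Plackett–Luce rankings, when the learner knows only the rank of a response until it reads it.

Our method, Harmonic Rank Sampling (HRS), reads rank $j$ with probability of order $1/j$ and removes the selection bias exactly. For any finite reward class $\mathcal F$ containing the truth, it attains reward-margin error $O(\log|\mathcal F|/m)$ from $m$ prompts with $O(\log n)$ expected reads per prompt. The error is weighted by the true choice probabilities, and its bound depends on neither $n$ nor the reward range. For linear rewards with bounded features and nonsingular information, two convex fits with $O(\varepsilon^{-1}t\log(en/t))$ expected reads per prompt come within a factor $1+\varepsilon$ of the asymptotic covariance of the top-$t$ maximum likelihood estimator.

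When the response distribution is unknown, the orders $\log n$ and $t\log(en/t)$ are necessary in the worst case for every adaptive learner. If only the winner is labeled, order $n$ is necessary.

## 1 Introduction

Language models are commonly aligned by fitting an explicit or implicit reward to ranked responses (Ouyang et al., 2022; Rafailov et al., 2023). Long rankings are informative but expensive to train on. Even the first factor of the Plackett–Luce (PL) likelihood has a normalizer that involves all $n$ responses.

Zou et al. (2025) address this cost with Hard Preference Sampling (HPS). They contrast the winner with a single negative, drawn with a bias toward high estimated reward. They state error bounds of $O(n/\sqrt m)$ for their loss and $O(n^2/\sqrt m)$ for the PL loss. These upper bounds do not tell us what is lost by leaving most responses unevaluated. Nor do they show that knowing which negatives are hard saves any computation.

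**Contributions.** We settle both questions in a model that charges for each response read. Rankings follow the PL law, ranks are free, and no scalar scores are supplied.

Firstly, we introduce HRS, which selects negatives by rank alone. Its main device is a *leave-two-out* estimate of the normalizer. This estimate has the same law whichever of two compared responses wins, so the resulting estimating equations are exactly unbiased.

Secondly, we prove a finite-sample guarantee for every finite class containing the true reward. With $O(\log n)$ expected reads per prompt, the choice-weighted margin error is $O(\log(|\mathcal F|/\delta)/m)$ with probability $1-\delta$ (Theorem 1). There is no condition on the response distribution or the reward range. This estimator searches over pairs of hypotheses.

Thirdly, for linear rewards with bounded features and nonsingular information, we give a convex weighted Bradley–Terry (BT) loss. With $O(\varepsilon^{-1}t\log(en/t))$ expected reads per prompt, it is asymptotically within a factor $1+\varepsilon$ of the top-$t$ likelihood in every parameter direction (Theorem 2).

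Finally, we prove matching worst-case lower bounds for an unknown response distribution. Any adaptive learner that matches these benchmarks within a constant needs $\Omega(t\log(en/t))$ reads per prompt on average (Theorem 3). Without the order of the losers, it needs $\Omega(n)$ already for $t=1$ (Theorem 4). Ranking the negatives therefore reduces the worst-case cost exponentially, but not to a constant.

## 2 Related Work

**Learning from rankings.** Hajek et al. (2014) and Zhu et al. (2023) bound the error of PL estimation. Lee et al. (2025) obtain online bounds for linear rewards that improve with the list length and have no exponential factor in the leading term. Goswami (2026) decomposes the PL Fisher information over pairs. These works use every response in a list.

Comparing the item in a fixed position with all later items is a consistent rank breaking (Azari Soufiani et al., 2014; Khetan and Oh, 2016). Maystre and Grossglauser (2015) write the likelihood equations as pairwise flows weighted by inverse normalizers. Our convex loss is a subsampled form of these two ideas.

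**Negative sampling.** Sampled conditional likelihoods are consistent when the sampling probabilities can be corrected for (McFadden, 1978; Goldstein and Langholz, 1992). Ma and Collins (2018) show that noise contrastive estimation approaches efficiency in a fixed model as the number of negatives grows. We need a number of negatives that works for all models. The classical correction is also unavailable, because the chance of occupying a given rank depends on unread responses.

Rank-based sampling is an established heuristic (Rendle and Freudenthaler, 2014; Schaul et al., 2016). Han et al. (2026) design comparisons using the features of the whole pool, and Pukdee et al. (2026) study what BT training learns from best-of-$N$ pairs. We know of no earlier matching bounds on the number of responses read.

**Tools.** Our normalizer is a Horvitz–Thompson (1952) estimate. Ermon et al. (2013) approximate a sum from geometrically spaced order statistics, and Mussmann et al. (2017) estimate a normalizer from $O(\sqrt n)$ top and uniform items. Our list is sorted only noisily, and we need inverse moments. Theorem 1 combines bounded pairwise tests, in the spirit of Baraud et al. (2017), with min-max median-of-means selection (Lecué and Lerasle, 2020). The lower bounds use Assouad's method and the conditional independence of concomitants of order statistics (Bhattacharya, 1974).

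## 3 Preliminaries

Throughout, $c$ and $C$ are positive absolute constants when they are not indices, and $C_k$ depends only on $k$.

**Preference modeling.** There are $m$ independent pools $(x,y_1,\dots,y_n)$ from an unknown law $P$, with $n\ge2$. For a reward $f$, write $w^f_a=e^{f(x,y_a)}$. For the true reward $r^*$ we drop the superscript and set $W=\sum_a w_a$ and $p_a=w_a/W$. Each pool has a ranking $\tau$ with

$$\Pr(\tau\mid x,y_1,\dots,y_n)=\prod_{i=1}^n\frac{w_{\tau(i)}}{\sum_{j\ge i}w_{\tau(j)}}.$$

Equivalently, $\tau$ sorts independent exponential clocks of rates $w_a$ in increasing order. Hence the order induced on any fixed subset is PL. Given the first few positions, the order of the remaining responses is also PL.

A remaining response $a$ is chosen at each step with probability at least $p_a$. Its rank $R_a$ is thus dominated by a geometric variable, which gives

$$\mathbb E R_a\le 1/p_a,\qquad \mathbb E(p_aR_a)^k\le C_k. \tag{1}$$

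**Listwise benchmarks.** A linear reward is $r_\theta=r_0+\langle\theta,\phi\rangle$, with $r_0$ and $\phi$ known and $\theta\in\mathbb R^d$. Up to a prompt-dependent constant, this covers the implicit DPO rewards of log-linear policies. The top-$t$ likelihood consists of the first $t$ factors above. Its Fisher information is

$$I_t=\frac12\sum_{i=1}^t\mathbb E\sum_{a,b}p^{(i)}_ap^{(i)}_b\,z_{ab}z_{ab}^\top,\qquad z_{ab}=\phi(x,y_a)-\phi(x,y_b),$$

where $p^{(i)}$ is the true softmax over the responses remaining at stage $i$. The maximizer of this likelihood has asymptotic covariance $I_t^{-1}/m$. It reads all $n$ responses for every $t$. The case $t=1$ is the loss from which HPS starts, and $t=n$ is the full PL loss.

## 4 Methodology

**Task Definition.** The learner sees the prompts. A *read* names a pool and a position $j$, and returns $y_{\tau(j)}$. Reads may be adaptive within and across pools. Evaluating any model on a response requires reading it.

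For linear rewards we measure error by $\|\hat\theta-\theta^*\|_{I_t}^2$. For general rewards we use the *margin error*

$$D(f)=\mathbb E\sum_{a,b}p_ap_b\tanh^2\!\Big(\frac{\Delta_a-\Delta_b}{2}\Big),\qquad \Delta_a=(r^*-f)(x,y_a).$$

This is a bounded squared error in the reward margin between two independent draws from the true choice distribution. For a linear reward near the truth, it equals $\frac12\|\theta-\theta^*\|_{I_1}^2$ to leading order.

### 4.1 Motivation: Analysis of Hard and Uniform Negatives

**Uncorrected hard sampling is biased.** Take three responses with rewards $(\theta^*,0,0)$, ranked by PL, and fit $(\theta,0,0)$. Given the winner $a$, draw one loser $b$ with probability proportional to $e^{\gamma r^*_b}$. Use the one-draw form $\log(1+2e^{r_b-r_a})$ of the HPS loss. The population loss is convex, and its derivative at zero is

$$\frac23\cdot\frac{2/(1+e^{-\gamma\theta^*})-e^{\theta^*}}{e^{\theta^*}+2}.$$

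This is positive for $\theta^*=1/2$ and $\gamma=5$. The minimizer then has the wrong sign, although hardness was computed from the true reward.

**Uniform sampling misses competitors.** If two responses carry almost all the weight, a uniform negative is the winner's competitor with probability about $1/n$.

**Ranks control variance.** Suppose rank $j$ is read with probability $\min\{1,\kappa/j\}$. By (1), the importance-weighted contribution of response $b$ has variance at most $p_b^2\,\mathbb ER_b/\kappa\le p_b/\kappa$, whatever the rewards are. Two difficulties remain. Dividing by an estimated normalizer can cause a bias that persists as $m\to\infty$. Rare underestimates of the normalizer can also inflate the variance.

### 4.2 Harmonic Rank Sampling for Alignment

**Sampling.** Fix $1\le t\le n$ and an integer $\kappa\ge\max\{t,40\}$. Put

$$q(j)=\frac{\kappa}{\max\{\kappa,j\}},\qquad \bar q_j=q(j-t-1).$$

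For each pool, draw independent uniform variables $U_1,\dots,U_n$ on $[0,1]$. Read position $j$ if $U_j\le\bar q_j$, and let $\xi_j=\mathbf 1\{U_j\le\bar q_j\}/\bar q_j$. The expected number of reads is at most

$$\kappa\big(3+\log_+(n/\kappa)\big). \tag{2}$$

**Leave-two-out normalizer.** Consider positions $i\le t$ and $j>i$, where $j$ is read. Delete the first $i$ responses and the response at $j$. A remaining position $\ell$ then has rank $\ell'=\ell-i-\mathbf 1\{\ell>j\}$. Define

$$\widehat W^f_{ij}=w^f_{\tau(i)}+w^f_{\tau(j)}+\sum_{\ell>i,\ \ell\ne j}w^f_{\tau(\ell)}\frac{\mathbf 1\{U_\ell\le q(\ell')\}}{q(\ell')}.$$

Since $\ell-t-1\le\ell'\le\ell-1$ and $t\le\kappa$,

$$\bar q_\ell/2\le q(\ell')\le\bar q_\ell. \tag{3}$$

So the normalizer uses only responses already read. Using $\ell'$ in place of $\ell$ makes it blind to where the loser was ranked.

**Convex loss.** For linear rewards, the loss on one pool is

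$$\mathcal L(\theta)=\sum_{i\le t}\sum_{j>i}\xi_j\,\lambda_{ij}\log\Big(1+e^{r_\theta(x,y_{\tau(j)})-r_\theta(x,y_{\tau(i)})}\Big). \tag{4}$$

First minimize its average with $\lambda_{ij}=1$, obtaining $\tilde\theta$. Then set $f=r_{\tilde\theta}$, freeze

$$\lambda_{ij}=\big(w^f_{\tau(i)}+w^f_{\tau(j)}\big)\big/\widehat W^f_{ij}\in(0,1],$$

and minimize again on the same reads. Call the result $\hat\theta$.

**General reward classes.** Take $t=1$ and $\kappa=40$. Let $a=\tau(1)$. For $b=\tau(j)$, write $\xi_b$ and $\widehat W_{ab}$ for $\xi_j$ and $\widehat W_{1j}$. For $f,g\in\mathcal F$, put

$$\rho_b=\frac{w^g_b}{w^f_b},\qquad \rho_{ab}=\max\{\rho_a,\rho_b\},\qquad h_{ab}=\frac{\rho_a-\rho_b}{\rho_a+\rho_b}.$$

The evidence for $g$ against $f$ in one pool is

$$X_{f,g}=\sum_{b\ne a}\xi_b\,\frac{\rho_{ab}\,w^f_b\,h_{ab}}{\widehat W^g_{ab}+\rho_{ab}\widehat W^f_{ab}}. \tag{5}$$

Let $K$ be the smallest odd integer at least $8\log(|\mathcal F|/\delta)$. Form $K$ disjoint blocks of $\lfloor m/K\rfloor$ pools. Let $M(f,g)$ be the median of the block averages of $X_{f,g}-X_{g,f}$, and output

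$$\hat f\in\arg\min_{f\in\mathcal F}\max_{g\in\mathcal F}M(f,g).$$

If $m<K$, output any member of $\mathcal F$.

## 5 Theoretical Analysis

### 5.1 Sample Complexity Analysis

**Assumption 1.** Rankings follow the PL law with reward $r^*$. We consider two settings.

**a)** $r^*$ belongs to a known finite class $\mathcal F$.

**b)** $r^*=r_{\theta^*}$ is linear, $\phi$ is bounded, and $I_t\succ0$.

All proofs are in Appendix A.

**Theorem 1.** *Under Assumption 1a, let $0<\delta\le1/2$. The estimator $\hat f$ uses at most $40(3+\log n)$ expected reads per prompt. With probability at least $1-\delta$,*

$$D(\hat f)\le C\,\frac{\log(|\mathcal F|/\delta)}{m}.$$

The bound holds for every $m$, $n$ and $P$. Rewards may be unbounded, and responses within a pool may be dependent.

**Theorem 2.** *Under Assumption 1b, let $\kappa\ge\max\{t,40\}$. As $m\to\infty$,*

$$\sqrt m(\hat\theta-\theta^*)\Rightarrow\mathcal N(0,V),\qquad V\preceq\Big(1+\frac{Ct}{\kappa}\Big)I_t^{-1}.$$

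*For fixed $n,d,t,\kappa$, the convergence is uniform over instances with a common bound on $\|\phi\|$ and a common positive lower bound on $\lambda_{\min}(I_t)$. In particular, for $0<\varepsilon\le1$, the bound $V\preceq(1+\varepsilon)I_t^{-1}$ is attained with $O(\varepsilon^{-1}t\log(en/t))$ expected reads per prompt.*

To compare with Zou et al. (2025), suppose $|r^*|\le\alpha_0$. Let $\Sigma$ be the population average of $z_{ab}z_{ab}^\top$ over distinct pairs. Since $p_a\ge e^{-2\alpha_0}/n$, we have $I_1\succeq e^{-4\alpha_0}\Sigma/4$. The asymptotic $\Sigma$-norm error is therefore $O(e^{2\alpha_0}\sqrt{d/m})$, without their factor $n$.

### 5.2 Lower Bound Analysis

The next two results allow any number of pools and any randomized, adaptive learner. A learner has *budget* $N$ if its expected total number of reads is at most $N$ on each instance considered.

**Theorem 3.** *Let $n\ge400$, $1\le t\le n$, $d\ge1$ and $N\ge d\log n$. There is a linear model with $\|\phi\|\le1$ and a family of $2^d$ instances $(P,\theta^*)$ with the following properties. Responses are i.i.d. given the prompt, $I_t\succeq(ct/d)\,\mathrm{Id}$, and for every learner with budget $N$:*

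**a)** *If it outputs $\hat\theta$, then on some instance, with probability at least $1/7$,*

$$\|\hat\theta-\theta^*\|_{I_t}^2\ge c\,\frac{d\,t\log(en/t)}{N}.$$

**b)** *If $t=1$ and it outputs any reward $\hat f$, then on some instance, with probability at least $1/7$,*

$$D(\hat f)\ge c\,\frac{d\log n}{N}.$$

The top-$t$ likelihood has squared error of order $d/m$ on this family. Matching it requires $N/m=\Omega(t\log(en/t))$, which Theorem 2 attains. In particular, a learner that reads a constant number of responses per prompt loses a factor $\Omega(\log n)$ against the top-1 likelihood.

The construction has about $\log(n/t)$ reward levels. A level reveals $\theta^*$ only near the rank at which its responses run out. Even there, it supplies only a $1/\log(n/t)$ fraction of the responses. Every position is thus weakly informative, and adaptivity cannot help.

**Theorem 4.** *Suppose only the winner is labeled, and the learner reads responses by their index in the pool. Let $n\ge2$, $d\ge1$ and $N\ge dn$. There is a family of $2^d$ instances such that every learner with budget $N$ has $D(\hat f)\ge c\,dn/N$ with probability at least $1/7$ on one of them.*

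For $n\ge400$, $\varepsilon\le c$ and failure probability $1/8$, the worst-case number of reads needed for margin error $\varepsilon$ over classes of size $2^d$ is therefore

$$\Theta\Big(\frac{d\log n}{\varepsilon}\Big)\ \text{with ranked negatives},\qquad \Omega\Big(\frac{dn}{\varepsilon}\Big)\ \text{with unranked negatives}.$$

## 6 Conclusion

For PL rankings, $\Theta(t\log(en/t))$ reads per prompt are necessary in the worst case, and sufficient, to match the asymptotic accuracy of the top-$t$ likelihood in linear models up to a constant. For $t=1$, the same order governs finite-sample margin estimation over finite classes. A sampler that looks only at ranks attains both.

**Limitations.** The upper bounds use the PL law for the whole ranking. The estimator of Theorem 1 enumerates $\mathcal F$. Theorem 2 is asymptotic, and the sample size at which it takes effect may depend on $n$. The error $D$ does not bound the mass that a learned policy gives to responses of negligible true probability, so we claim no bound on harmful generation. The lower bounds do not cover learners that are given scalar scores or the response distribution. Our constants are not optimized, and we report no experiments.

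## Appendix A: Theoretical Analysis

For a random variable, $\|\cdot\|_k$ denotes its $L^k$ norm.

### A.1 Normalizer Analysis

**Lemma 1.** *Let $\sigma$ be a PL ranking of finitely many positive weights $p_b$ that sum to one. For $\kappa\ge40$, let*

$$S=\sum_jp_{\sigma(j)}\,\mathbf 1\{U_j\le q(j)\}/q(j).$$

*Then $\mathbb E[S\mid\sigma]=1$ and $\|S-1\|_4+\|S^{-1}-1\|_4\le C/\sqrt\kappa$.*

*Proof.* The conditional mean is immediate. With at most 40 items, $S=1$, so assume there are more.

**Step 1: central moments.** Given $\sigma$, we have $S-1=\sum_bX_b$ with independent centered terms. The term $X_b$ vanishes if $R_b\le\kappa$, and for $k\ge2$,

$$\mathbb E[|X_b|^k\mid\sigma]\le2p_b\,(p_bR_b/\kappa)^{k-1}.$$

Rosenthal's inequality states that independent centered variables satisfy

$$\mathbb E\Big|\sum X_b\Big|^k\le C_k\Big[\Big(\sum\mathbb EX_b^2\Big)^{k/2}+\sum\mathbb E|X_b|^k\Big].$$

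Apply it conditionally on $\sigma$. By Jensen's inequality, $(\sum_bp_b\cdot p_bR_b)^{k/2}\le\sum_bp_b(p_bR_b)^{k/2}$. Taking expectations and using (1) gives

$$\mathbb E|S-1|^k\le C_k\kappa^{-k/2}. \tag{6}$$

**Step 2: small values.** We show that

$$\Pr(S\le\delta/\kappa)\le C\delta^{10}\qquad(0<\delta<1). \tag{7}$$

It suffices to treat $\delta$ below an absolute constant. Call position $j$ *good* if $jp_{\sigma(j)}>\delta$. Sampling a good position forces $S>\delta/\kappa$, so it suffices to bound the probability of the event $F$ that no good position is sampled. Call an item *light* if $p_b\le\delta$, and let $\mu$ be the total light mass.

Suppose $\mu\le\delta^{1/4}$. The first 40 positions are always sampled, so on $F$ they all hold light items. Given that its predecessors are light, each is light with probability at most $\mu$. Thus $\Pr(F)\le\mu^{40}\le\delta^{10}$.

Now suppose $\mu>\delta^{1/4}$. Let $W_j$ be the mass remaining just before position $j$ is filled. Call $j$ *early* if

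$$\sigma(j)\text{ is light},\qquad W_j\ge\mu/4,\qquad jp_{\sigma(j)}\le\sqrt\delta.$$

Let $\Lambda$ be the total mass at early positions. As the ranking is revealed, the increments of $\Lambda$ lie in $[0,\delta]$. On every path, their conditional means sum to at most

$$\frac4\mu\sum_{b\text{ light}}p_b^2\cdot\frac{\sqrt\delta}{p_b}=4\sqrt\delta.$$

Since $e^x\le1+2x$ on $[0,1]$, the exponential supermartingale gives $\mathbb Ee^{\Lambda/\delta}\le e^{8/\sqrt\delta}$. Therefore, for small $\delta$,

$$\Pr(\Lambda\ge\mu/4)\le\exp\big(8\delta^{-1/2}-\delta^{-3/4}/4\big)\le\delta^{10}.$$

Positions with $W_j<\mu/4$ carry total mass less than $\mu/4$. Hence, on $\{\Lambda<\mu/4\}$, the light items with $R_b>\sqrt\delta/p_b$ have mass at least $\mu/2$. Call these items *late*.

Let $\gamma_j$ be the conditional probability that position $j$ is good, given the earlier positions. Let $V_j$ be the mass of remaining light items with $jp_b>\delta$. Every item that would fail to make $j$ good is light, so $\gamma_j\ge V_j/\mu$.

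A late item $b$ counts in $V_j$ whenever $\delta/p_b<j\le\sqrt\delta/p_b$. With $u=\delta/p_b\ge1$,

$$\sum_{u<j\le u/\sqrt\delta}q(j)\ge\sum_{40u<j\le u/\sqrt\delta}\frac{40}{j}\ge40\log\frac1{41\sqrt\delta}.$$

Consequently $\sum_jq(j)\gamma_j\ge10\log(1/\delta)-C$ on $\{\Lambda<\mu/4\}$.

Reveal the pairs $(\sigma(j),U_j)$ in order. Step $j$ fails to sample a good position with conditional probability $1-q(j)\gamma_j\le e^{-q(j)\gamma_j}$. Hence $\mathbb E[\mathbf 1_F\exp(\sum_jq(j)\gamma_j)]\le1$. This gives $\Pr(F,\Lambda<\mu/4)\le C\delta^{10}$ and proves (7).

**Step 3: inverse moments.** Integrating (7) gives $\mathbb ES^{-8}\le C\kappa^8$. By (6) with $k=24$, $\Pr(S<1/2)\le C\kappa^{-12}$. Cauchy–Schwarz then yields $\mathbb E[S^{-4};S<1/2]\le C\kappa^{-2}$. On $\{S\ge1/2\}$ we have $|S^{-1}-1|\le2|S-1|$, and (6) with $k=4$ finishes the proof. ∎

### A.2 Analysis of One Stage

Fix a stage $i\le t$, and condition on the pool and the first $i-1$ positions. In this subsection, $W$ and $p$ refer to the remaining responses.

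Attach each uniform variable to the response in its position. The resulting variables $U_b$ are still i.i.d. and independent of the ranking. Write $\xi_b$ and $\bar q_b$ accordingly. If $a$ wins the stage and $R_b$ is the rank of $b$ among the losers, then $1/\bar q_b\le1+R_b/\kappa$. The bounds (1) hold for $R_b$ conditionally on $a$.

Let $\sigma_{ab}$ be the order induced on the remaining responses other than $a$ and $b$. Put $\Omega_{ab}=(\sigma_{ab},(U_c)_{c\ne a,b})$. For every $f$, the normalizer $\widehat W^f_{ab}$ is a function of $\Omega_{ab}$ and is symmetric in $a,b$. Given that $a$ wins, $\sigma_{ab}$ is PL, and the same is true given that $b$ wins. So $\Omega_{ab}$ has the same law in both cases.

For the true reward, put $S_{ab}=\widehat W_{ab}/W$ and $u_{ab}=1/S_{ab}$. Then

$$S_{ab}=p_a+p_b+(1-p_a-p_b)S,$$

where $S$ is the variable of Lemma 1 for $\sigma_{ab}$. (Take $S=1$ if that list is empty.) Since $S_{ab}$ lies between $1$ and $S$, given that $a$ wins we have

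$$\mathbb E[S_{ab}\mid\sigma_{ab}]=1,\qquad \|S_{ab}-1\|_4+\|u_{ab}-1\|_4\le C/\sqrt\kappa. \tag{8}$$

**Lemma 2.** *Let $H_{ab}$ be a bounded function of $\Omega_{ab}$ for each ordered pair. Then*

$$\mathbb E\sum_{b\ne\tau(i)}\xi_bH_{\tau(i)b}=\sum_{a\ne b}p_a\,\mathbb EH_{ab}.$$

*In particular, if $H_{ab}=-H_{ba}$, then $\sum_{b\ne\tau(i)}\xi_bw_bH_{\tau(i)b}$ has mean zero.*

*Proof.* Given the ranking and all other uniform variables, $\xi_b$ has mean one. Now condition on the winner and use the law of $\Omega_{ab}$. The second claim follows from $p_aw_b=p_bw_a$. ∎

For the rest of this subsection, condition also on the winner $a$. Define

$$Y_b=p_b/\bar q_b+\sum_{c\ne a,b}\xi_cp_c.$$

This does not depend on $U_b$, and it equals $\sum_{c\ne a}\xi_cp_c$ whenever $\xi_b>0$. Its first term is at most $p_b+p_bR_b/\kappa$. Given the ranking, its second term has mean $1-p_a-p_b$ and variance at most $\sum_{c\ne a}p_c^2R_c/\kappa$. By (1),

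$$p_a+\mathbb EY_b\le2,\qquad\|Y_b\|_2\le C. \tag{9}$$

**Lemma 3.** *Let $h_b$ be constants, and let $G_b$ be a function of $\Omega_{ab}$. Then*

$$\mathbb E\Big(\sum_{b\ne a}\xi_bp_bh_bG_b\Big)^2\le C\max_b\|G_b\|_4^2\sum_{b\ne a}p_bh_b^2.$$

*Proof.* By Cauchy–Schwarz, the square is at most $\sum_b\xi_bp_bh_b^2G_b^2Y_b$. Integrating over $U_b$ removes $\xi_b$. Finally, $\mathbb E[G_b^2Y_b]\le\|G_b\|_4^2\|Y_b\|_2$, and (9) applies. ∎

### A.3 Proof for Theorem 1

When one of $f,g$ is $r^*$, the quantity $h_{ab}^2$ in (5) is the squared hyperbolic tangent in the margin error of the other.

**The truth as first argument.** In $X_{r^*,f}$, the coefficient of $\xi_bw_b$ is antisymmetric in $a,b$. Each summand has the form $\xi_bp_bh_{ab}G_b$ with $0\le G_b\le u_{ab}$. Lemmas 2 and 3 and (8) give

$$\mathbb EX_{r^*,f}=0,\qquad\mathbb EX_{r^*,f}^2\le CD(f).$$

**The truth as second argument.** Now take $g=r^*$ in (5). Write $X_{f,r^*}=X'+X''$, where

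$$X'=\sum_{b\ne a}\xi_b\frac{w_bh_{ab}}{\widehat W_{ab}+\rho_{ab}\widehat W^f_{ab}}.$$

The same argument gives $\mathbb EX'=0$ and $\mathbb E(X')^2\le CD(f)$.

If $\rho_b\ge\rho_a$, then $\rho_{ab}w^f_b=w_b$, and $b$ contributes nothing to $X''$. Otherwise $\rho_aw_b^f-w_b=h_{ab}v_b$, where $v_c=w_c+\rho_aw^f_c$. Hence

$$X''=\sum_{b:\rho_b<\rho_a}\frac{\xi_bv_bh_{ab}^2}{\widehat W_{ab}+\rho_a\widehat W^f_{ab}}.$$

By (3), each denominator with $\xi_b>0$ is at most $2\sum_c\xi_cv_c$. This sum includes the winner, for which $\xi_a=1$. Define

$$A=\sum_{b:\rho_b<\rho_a}\xi_bv_bh_{ab}^2,\qquad B=\sum_c\xi_cw_c,\qquad Z=\frac1B\sum_{b:\rho_b<\rho_a}\xi_bw_bh_{ab}^2\in[0,1].$$

If $\rho_c\le\rho_a/2$, then $h_{ac}^2\ge1/9$. Otherwise $v_c\le3w_c$. Therefore $\sum_c\xi_cv_c\le9A+3B$. Since $A\ge ZB$,

$$X''\ge\frac{A}{18A+6B}\ge\frac{Z}{18Z+6}\ge\frac Z{24}.$$

When $\xi_b>0$, we have $B=W(p_a+Y_b)$. Integrating over $U_b$ and applying Jensen's inequality with (9),

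$$\mathbb EZ=\mathbb E\sum_{\rho_b<\rho_a}p_ap_bh_{ab}^2\;\mathbb E\Big[\frac1{p_a+Y_b}\,\Big|\,\text{pool},\ a\text{ wins}\Big]\ge\frac{D(f)}4.$$

**Selection.** We have shown that

$$X_{f,r^*}-X_{r^*,f}\ge Q_f:=X'-X_{r^*,f}+Z/24.$$

The mean of $Q_f$ is $\mu_f=\mathbb EZ/24\ge D(f)/96$. Since $Z^2\le Z$, its variance is at most $C\mu_f$.

If $m<K$, the theorem follows from $D\le1$. Otherwise, by Chebyshev's inequality, a block average of $Q_f$ is at least

$$\mu_f-2\sqrt{C\mu_f/\lfloor m/K\rfloor}\ \ge\ \mu_f/2-\eta,\qquad\eta=2C/\lfloor m/K\rfloor,$$

with probability at least $3/4$. By Hoeffding's inequality, the median satisfies this bound except with probability $e^{-K/8}\le\delta/|\mathcal F|$. So with probability at least $1-\delta$, we have $M(f,r^*)\ge\mu_f/2-\eta$ for all $f$.

On this event, antisymmetry of $M$ gives $\max_gM(r^*,g)\le\eta$. By the definition of $\hat f$,

$$\mu_{\hat f}/2-\eta\le M(\hat f,r^*)\le\max_gM(r^*,g)\le\eta.$$

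Thus $D(\hat f)\le384\eta\le C\log(|\mathcal F|/\delta)/m$. The number of reads follows from (2). ∎

### A.4 Proof for Theorem 2

We use the notation of A.2 at each stage.

**Mean and curvature.** At $\theta^*$, stage $i$ contributes

$$\sum_{b\ne a}\xi_b\,\lambda_{ab}\frac{w_b}{w_a+w_b}\,z_{ab}$$

to the negative gradient of (4). By Lemma 2 this has mean zero, both for $\lambda=1$ and for weights computed at any fixed parameter. By the same lemma, after symmetrizing in $a,b$, the expected Hessian of the stage at $\theta^*$ is

$$\frac12\,\mathbb E\sum_{a\ne b}p_ap_b\,\frac{\mathbb E\lambda_{ab}}{p_a+p_b}\,z_{ab}z_{ab}^\top,$$

where the inner expectation is over $\Omega_{ab}$.

For $\lambda=1$, the fraction is at least one. For weights computed at $\theta^*$, it equals $\mathbb Eu_{ab}$, which is at least one by (8) and Jensen's inequality. Both expected Hessians of (4) therefore dominate $I_t$. Call the second one $H$.

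**Expansion.** We have $\xi_j\le n$ and $\lambda_{ij}\le1$. Also, $\log\lambda_{ij}$ is a difference of log-sum-exp functions of the pilot parameter. Hence the first three derivatives of (4) in $\theta$, and the first two derivatives of the weights in the pilot, are bounded in terms of $n$ and $\sup\|\phi\|$.

The pilot objective is convex. At $\theta^*$, its gradient is $O_P(m^{-1/2})$ and its Hessian converges to a positive definite matrix. Its Hessian is also Lipschitz. So its minimizer exists with probability tending to one, and $\tilde\theta-\theta^*=O_P(m^{-1/2})$.

Let $\Gamma(\vartheta)$ be the negative gradient at $\theta^*$ on one pool, with weights computed at $\vartheta$. Since $\mathbb E\Gamma(\vartheta)=0$ for all $\vartheta$, the derivative of $\Gamma$ also has mean zero. By Taylor's theorem, the sample average of $\Gamma(\tilde\theta)-\Gamma(\theta^*)$ is $O_P(1/m)$. The same convexity argument, applied to the second fit, gives

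$$\sqrt m(\hat\theta-\theta^*)=H^{-1}m^{-1/2}\sum_{\text{pools}}\Gamma(\theta^*)+o_P(1).$$

The summands are bounded, and all remainders depend only on the quantities listed in the theorem. This proves uniform asymptotic normality with $V=H^{-1}\operatorname{Cov}(\Gamma(\theta^*))H^{-1}$.

**Variance.** Fix a vector $v$, and replace every vector by its inner product with $v$. Write $\Gamma=\Gamma(\theta^*)=\sum_{i\le t}\Gamma_i$, and define

$$\Gamma_i=\sum_{b\ne a}\xi_bp_bz_{ab}u_{ab},\qquad s_i=\sum_{b\ne a}p_bz_{ab},\qquad s=\sum_{i\le t}s_i.$$

The $s_i$ are the stage scores of the PL likelihood, so they are martingale differences. Put $J_i=\mathbb Es_i^2=\frac12\mathbb E\sum_{a,b}p_ap_bz_{ab}^2$. Then $J:=\sum_iJ_i=\mathbb Es^2=v^\top I_tv$. Decompose

$$\Gamma_i-s_i=\sum_b(\xi_b-1)p_bz_{ab}+\sum_b\xi_bp_bz_{ab}(u_{ab}-1).$$

The first sum has second moment at most $\mathbb E\sum_bp_b^2z_{ab}^2R_b/\kappa\le2J_i/\kappa$. The second has second moment at most $CJ_i/\kappa$, by Lemma 3 and (8). Cauchy–Schwarz over the stages gives

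$$\mathbb E(\Gamma-s)^2\le CtJ/\kappa.$$

Let a bar denote conditional expectation given the pool and its ranking. Then $\bar\Gamma_i-s_i=\sum_bp_bz_{ab}(\bar u_{ab}-1)$. We have the identity

$$u_{ab}-1=(1-S_{ab})+(S_{ab}-1)(1-u_{ab}).$$

By (8), the first term has conditional mean zero and the second has $L^2$ norm at most $C/\kappa$. So $\|\bar u_{ab}-1\|_2\le C/\kappa$ given that $a$ wins. By Cauchy–Schwarz, $\mathbb E(\bar\Gamma_i-s_i)^2\le CJ_i/\kappa^2$, and hence $\|\bar\Gamma\|_2\le(1+C\sqrt t/\kappa)\sqrt J$.

Since $s$ is a function of the pool and its ranking,

$$\mathbb E\Gamma^2=\mathbb E\bar\Gamma^2+\mathbb E(\Gamma-\bar\Gamma)^2\le\mathbb E\bar\Gamma^2+\mathbb E(\Gamma-s)^2\le(1+Ct/\kappa)J.$$

Thus $\operatorname{Cov}(\Gamma(\theta^*))\preceq(1+Ct/\kappa)I_t$. Finally, $H\succeq I_t$ implies $H^{-1}I_tH^{-1}\preceq H^{-1}\preceq I_t^{-1}$. Taking $\kappa$ of order $t/\varepsilon$ in (2) gives the number of reads. ∎

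### A.5 Proof for Theorem 3

We use the following form of Assouad's argument.

**Lemma 4.** *Let $\mathbb P_\theta$ be the law of the learner's transcript for $\theta\in\{\pm\eta\}^d$, and let $\theta^x$ be $\theta$ with coordinate $x$ flipped. Suppose $\sum_x\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^x})\le d/2$ for every $\theta$. Then for any estimate of the signs there is a $\theta$ under which at least $d/8$ signs are wrong with probability at least $1/7$.*

*Proof.* By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb P_\theta$ and $\mathbb P_{\theta^x}$, averaged over $\theta$ and $x$, is at most $1/2$. Under a uniform $\theta$, the expected fraction of wrong signs is therefore at least $1/4$. A variable in $[0,1]$ with mean at least $1/4$ is at least $1/8$ with probability at least $1/7$. ∎

**Construction.** Set

$$t'=\min\{t,\lfloor n/400\rfloor\},\qquad L=\Big\lfloor\log_2\frac n{200t'}\Big\rfloor,\qquad\eta^2=\frac{c_1dL}{N},$$

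where $c_1$ is a small absolute constant. Then $t'\ge t/800$, $L\ge\max\{1,c\log(en/t)\}$ and $\eta\le1/4$.

The prompt $x$ is uniform on $\{1,\dots,d\}$. A response is either a filler or a pair $(s,\psi)\in\{1,\dots,L\}\times\{\pm1\}$. The filler has offset zero and feature zero. The response $(s,\psi)$ has offset $s\log2$ and feature $\psi\mathbf e_x$, so its weight is $w(s,\psi)=2^se^{\theta_x\psi}$.

For $\theta\in\{\pm\eta\}^d$, draw the $n$ responses independently with

$$P_\theta(\text{filler}\mid x)=\frac1Z,\qquad P_\theta(s,\psi\mid x)=\frac1{2LZ\,w(s,\psi)}.$$

Here $Z=1+L^{-1}\cosh(\eta)\sum_{s\le L}2^{-s}\in[1,3]$ does not depend on the signs of $\theta$. Every weight is at most $w_{\max}=n/(100t')$.

**The benchmark is informative.** Let $M_\pm$ be the total weight of responses with $\psi=\pm1$. Then $\mathbb EM_\pm=n/(2Z)\ge n/6$ and $\operatorname{Var}M_\pm\le w_{\max}\mathbb EM_\pm$. By Chebyshev's inequality, $\Pr(M_\pm<n/12)\le1/4$ for each sign. Also $\mathbb EW=2n/Z$, so $\Pr(W>8n)\le1/4$.

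With probability at least $1/4$, none of these three events occurs. The first $t'$ stages remove weight at most $n/100$. On that event, each sign has softmax mass at least $1/192$ at each of those stages, so the variance of the feature is at least $c$. Thus $I_t\succeq I_{t'}\succeq(ct/d)\,\mathrm{Id}$.

**Each read is weakly informative.** Generate the rankings by exponential clocks. The joint density of a response and its clock $T$ is

$$\frac{e^{-T}}Z\quad\text{for the filler},\qquad\frac{e^{-w(s,\psi)T}}{2LZ}\quad\text{for }(s,\psi).$$

Flipping $\theta_x$ exchanges the densities of $(s,+)$ and $(s,-)$. So the marginal law of the clocks does not depend on $\theta$.

Give the learner all prompts and all clocks for free. Conditionally on these, the responses are independent. Let $Q$ be the law of a response with clock $T$, and $Q'$ its law after flipping $\theta_x$. Comparing with the filler and using $w(s,\psi)-1\ge2^s/4$,

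$$Q(s,\psi)\le\frac{e^{-2^sT/4}}{2L},\qquad\Big|\log\frac{Q(s,+)}{Q(s,-)}\Big|=2^{s+1}T\sinh\eta.$$

Since $(\alpha-\beta)\log(\alpha/\beta)\le\max\{\alpha,\beta\}\log^2(\alpha/\beta)$ for positive $\alpha,\beta$,

$$\mathrm{KL}(Q\|Q')\le\frac{C\eta^2}{L}\sum_{s=1}^L(2^sT)^2e^{-2^sT/4}\le\frac{C\eta^2}{L}.$$

The last sum is bounded uniformly in $T>0$, because the numbers $2^sT$ form a geometric sequence.

Let $N_x$ count the reads in pools with prompt $x$. Repeated reads reveal nothing, and reads at other prompts have the same conditional law under $\theta$ and $\theta^x$. The chain rule gives

$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^x})\le C\eta^2\,\mathbb E_\theta N_x/L.$$

The sum over $x$ is at most $Cc_1d\le d/2$, so Lemma 4 applies.

**Part a).** Use the signs of $\hat\theta$. If $d/8$ of them are wrong, then

$$\|\hat\theta-\theta\|_{I_t}^2\ge ct\eta^2\ge c\,dt\log(en/t)/N.$$

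**Part b).** Let $D_x$ be the margin error of $\hat f$ given prompt $x$. Condition on two responses of a pool. The conditional mean of $W$ is at most $2w_{\max}+2n\le3n$, so the conditional mean of $W^{-2}$ is at least $1/(9n^2)$. Also $P_\theta(s,\psi\mid x)\,w(s,\psi)=1/(2LZ)$. Summing over the $n(n-1)$ ordered pairs gives

$$D_x\ge\frac c{L^2}\sum_{s,s'}\tanh^2\Big(\frac{2\theta_x-\beta_{ss'}}2\Big),$$

where $\beta_{ss'}=\hat f(x,(s,+))-\hat f(x,(s',-))-(s-s')\log2$.

Estimate the sign of $\theta_x$ by the majority sign of the $\beta_{ss'}$. If it is wrong, at least half of the terms are at least $\tanh^2\eta$, so $D_x\ge c\eta^2$. If $d/8$ signs are wrong, then $D(\hat f)\ge c\eta^2\ge c\,d\log n/N$. ∎

### A.6 Proof for Theorem 4

Let $\eta^2=c_1dn/N$ and $\theta\in\{\pm\eta\}^d$, with $x$ uniform on $\{1,\dots,d\}$. Write $\operatorname{sig}(u)=1/(1+e^{-u})$.

A pool contains $n-1$ identical fillers of weight $1/(n-1)$ and one special response at a uniformly random index. The special response has label $\psi\in\{\pm1\}$ with probability $\operatorname{sig}(-\theta_x\psi)$, and weight $e^{\theta_x\psi}$.

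The winner is special with label $\psi$ with probability $\operatorname{sig}(\eta)\operatorname{sig}(-\eta)$, for both labels and all $\theta$. We may therefore reveal all winners and their indices at no cost in divergence.

If the special response wins, all losers are fillers. Otherwise its index is uniform among the losers. Its label is independent of that index and has log-odds $-2\theta_x$. So the only informative observation is the label of a losing special response, and each such label contributes divergence at most $C\eta^2$.

In any pool, each of the first $\lceil(n-1)/2\rceil$ distinct reads of losers finds the special response with conditional probability at most $2/(n-1)$. The expected number of pools that receive more reads than this is at most $2N/(n-1)$. The expected number of losing special responses found is thus at most $4N/(n-1)$. By the chain rule,

$$\sum_x\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^x})\le C\eta^2N/n\le d/2$$

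for small $c_1$.

Estimate the sign of $\theta_x$ by that of $\hat f(x,+)-\hat f(x,-)$. If it is wrong, then for at least one label the margin between the special response and a filler is off by at least $\eta$. That label has probability at least $c$. The special response and the set of fillers each have softmax mass at least $c$. Hence $D_x\ge c\eta^2$. By Lemma 4, on some instance $D(\hat f)\ge c\,dn/N$ with probability at least $1/7$. ∎
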